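\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ch}{\widehat{\mathcal{C}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{mydef}{Definition}
\newtheorem{myth}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example 1, continued}

\begin{document}

\title{Dynamically Consistent Precaution\\ with Several Sources of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A board of Bayesian experts advises a cautious decision maker. If her source of future information is fixed, she can avoid regret by replacing the board with its rectangular hull. What should she do if one ranking of policies has to serve for several sources?

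We answer this question for any finite family of $\sigma$-algebras, assuming that the experts share a utility function and have countably additive priors with the same null events. Among the monotone rules that are at least as cautious as the board and free of regret for each source, there is a least cautious one. It is computed by backward induction along a filtration determined by the sources. At alternate steps it takes the lowest of the experts' conditional expectations. At the remaining steps it takes the conditional expectation where the experts agree exactly, and the worst possible value where they disagree, however slightly. The same formula describes the smallest closed convex set of priors that contains the board and is rectangular for every source.
\end{abstract}

\section{Introduction}

A government asks a board of climate scientists to appraise a list of policies. The appraisal will be used by several agencies. One of them will later observe ocean temperatures, another the state of the ice sheets, and a third regional rainfall. The government wants the appraisal to be cautious, so that no policy is valued above what any scientist thinks it is worth. It also wants no agency to regret the appraisal whatever its data turn out to be. The same problem faces a single Decision Maker (DM) who wants a ranking that does not depend on which measurement she will receive.

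For one source of information, Bastianello, Faro and Santos \cite{BFS} (BFS below) propose a solution. They start from the cautious completion of the unanimity rule due to Gilboa, Maccheroni, Marinacci and Schmeidler \cite{GMMS}. They then enlarge the board to its rectangular hull, in the sense of Epstein and Schneider \cite{ES}, with respect to the given partition. This repair is tailored to that partition, and carrying it out for a second partition generally undoes it for the first. We ask where repeated repairs lead. What is the smallest enlargement of the board that works for all the sources, and how does it value a policy?

Theorem \ref{th:main} gives an explicit answer. It assumes finitely many sources, a common utility function, and countably additive priors with the same null events. The sources may be discrete or continuous, and nothing is assumed about how they are related. From the sources alone we construct a finite filtration with two kinds of steps. A step of the first kind resolves uncertainty that is common to all the sources still pending. There the DM follows the most pessimistic expert. In a step of the second kind the sources cut across one another. There she is Bayesian where the experts agree exactly on the conditional probabilities of the step. Where they do not, she discards their probabilities and considers only the worst case. No monotone rule that meets the two requirements, Maxmin or not, can value any policy more highly.

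The cost of consistency is therefore discontinuous in the experts' disagreement. Suppose that there are at least two real signals, with a positive joint density, and that two experts differ at all about their joint law. Then every bounded payoff that depends only on the signals must be valued at its essential infimum (Corollary \ref{cor:wald}). The collapse is also fast. On a finite state space whose filtration reduces to one step of the second kind, a disagreement of size $\eps$ spreads over any given compact set of full-support priors within $O(\log(1/\eps))$ rounds of repair (Proposition \ref{prop:speed}).

It is well known that consistency with overlapping events is restrictive. Gorman \cite{Gorman} shows, for finitely many coordinates and under continuity and essentiality assumptions, that overlapping separable groups force additivity. He arranges the groups in a tree. On a finite state space our filtration is a version of that tree, or of the substitution decomposition surveyed by M\"ohring and Radermacher \cite{MR}. Ellis \cite{Ellis} shows that players with finitely many types and common ex ante behavior, each consequentialist and dynamically consistent for her own information, act as expected utility maximizers with regard to types. See also Mongin and Pivato \cite{MP}. Berton, Doldi and Maggis \cite{BDM} characterize the strictly monotone, pointwise continuous evaluations that are consistent for all $\sigma$-algebras. Without strict monotonicity the worst case appears as a further solution, as in Segal and Sobel \cite{SS} under symmetry and in Kupper and Schachermayer \cite{KS} under law invariance. Closest to our dichotomy is Hu \cite{Hu}. He proves that two nonconstant variables, each independent of the other under a sublinear expectation, have distributions that are either linear or maximal.

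These results identify consistent rules under strict monotonicity or for special configurations of information. Our contribution is to compute the minimal consistent revision of a given board for every finite configuration. Strict monotonicity cannot be assumed here, since the answer usually violates it. Nor can one argue with overlapping cells, since every cell of a continuous signal may be null. The proof uses instead the cone of acts for which a given prior is the least favorable. Rectangularity makes this cone invariant under certain projections, and such projections must commute modulo the unambiguous acts. Where the sources cross, we show that this leaves only the two extreme cases.

Section \ref{sec:frame} fixes notation. Section \ref{sec:hull} recalls the solution for one source and shows what goes wrong with two. Section \ref{sec:main} states the axioms and results, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

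\section{Framework and Notation}\label{sec:frame}

Let $(S,\Sigma,\mu)$ be a probability space. We identify events and functions that differ on a null set, and all sub-$\sigma$-algebras contain the null sets. Unions, intersections and infima of uncountable families of events or functions are essential ones, so they are attained by countable subfamilies.

The experts share a utility function, and we identify an \emph{act} with its utility profile $f\in L^\infty(\mu)$. The act $fAg$ equals $f$ on $A$ and $g$ elsewhere. We write $P(f)$ and $P(f\mid\G)$ for expectations and conditional expectations. The conditional worst case $\inf(f\mid\G)$ is the largest $\G$-measurable function below $f$.

A \emph{board} is a nonempty set $\C$ of countably additive probabilities equivalent to $\mu$. Its members are the \emph{experts}. Without loss of generality $\mu\in\C$. The \emph{sources} are nontrivial sub-$\sigma$-algebras $\A_1,\dots,\A_k$ of $\Sigma$. A partition is identified with the $\sigma$-algebra it generates. In comparison with BFS, we allow infinite partitions and continuous signals, but we do not allow merely finitely additive priors.

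A \emph{rule} is a map $J:L^\infty(\mu)\to\mathbb{R}$ such that $J(c)=c$ for constants and $J(f)\ge J(g)$ whenever $f\ge g$. Thus $J(f)$ is the certainty equivalent of $f$ in units of utility.

\section{Rectangular Hulls and Dynamic Consistency}\label{sec:hull}

\subsection{One source}

The rectangular hull of $\C$ for a finite partition $\Pa=\{E_1,\dots,E_n\}$ is
\[
r_\Pa(\C)=\Big\{\sum_{j=1}^nP_0(E_j)\,P_j(\,\cdot\mid E_j):\ P_0,\dots,P_n\in\C\Big\}.
\]
It is compact and convex when $S$ is finite and $\C$ is compact and convex. BFS recommend the Maxmin rule based on this set.

For a general source $\A$, an event $A\in\A$ and probabilities $Q,Q'$ equivalent to $\mu$, define the \emph{splice}
\[
(Q\otimes^{\A}_AQ')(f)=Q\big(\one_A\,Q'(f\mid\A)+\one_{A^c}f\big).
\]
It follows $Q$ until $\A$ is observed, and then switches to $Q'$ if $A$ has occurred. A board is closed under splices for $\Pa$ exactly when it equals its hull, as one sees by splicing on one cell at a time.

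\begin{mydef}
A set of probabilities absolutely continuous with respect to $\mu$ is \emph{jointly rectangular} if, for every source, it contains all splices of those of its members that are equivalent to $\mu$. The \emph{joint rectangular hull} $\Ch$ is the smallest jointly rectangular set that contains $\C$ and is convex and closed in total variation.
\end{mydef}

\subsection{Two sources}

\begin{example}\label{ex:urn}
A ball drawn from an urn is red, blue or green, so $S=\{r,b,g\}$. For some $0<\eps<1/3$ the board is
\[
\C=\big\{(\tfrac13,\tfrac13+x,\tfrac13-x):|x|\le\eps\big\}.
\]
One test detects red and another detects green. The board is already rectangular for the first test. Its hull for the second consists of the probabilities with
\[
Q(g)=\tfrac13-x,\qquad Q(r)=\frac13\cdot\frac{2+3x}{2+3y},\qquad |x|,|y|\le\eps .
\]
In this hull $Q(r)$ is maximized only at $x=\eps$, $y=-\eps$. Rectangularity for the first test would require the maximum to be attained together with each of the available conditionals on $\{b,g\}$. So the repair for the second test has destroyed consistency for the first.
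\end{example}

\section{Axioms and main result}\label{sec:main}

We impose two axioms on a rule $J$.

\medskip
\noindent\textsc{Caution.} $J(f)\le P(f)$ for every act $f$ and every $P\in\C$.

\medskip
\noindent\textsc{No Regret.} For every source $\A$ and act $f$ there is an $\A$-measurable act $f^\A$ such that $J(fAg)=J(f^\A Ag)$ for all $A\in\A$ and all acts $g$.
\medskip

Caution is the Default to Certainty axiom of \cite{GMMS}, written in terms of certainty equivalents. In No Regret, $f^\A$ is the value of $f$ after $\A$ has been observed. The axiom says that this value can stand in for $f$ today, on any observable event and whatever is received elsewhere. In particular, $f^\A\ge g^\A$ implies $J(f)\ge J(g)$. Unlike the Dynamic Consistency axiom of BFS, it does not require a strict preference on one observable event to produce a strict preference today.

To state the result we need to compare information event by event. Say that $\G$ \emph{reveals} $\Hs$ on an event $F$ if $F\cap H\in\G$ for all $H\in\Hs$. Such events are closed under countable unions, so there is a largest one. We denote it by $[\Hs\le\G]$. The two $\sigma$-algebras are \emph{nested} if
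\[
[\Hs\le\G]\cup[\G\le\Hs]=S .
\]
For finite partitions this means that whenever two cells meet, one contains the other. Call $\G$ \emph{compatible} if it is nested with every source. The set of sources that it reveals at $s$ is
\[
I_\G(s)=\{i:s\in[\A_i\le\G]\}.
\]

\begin{mydef}
For $t=0,\dots,k$, let $\G_t$ be the coarsest compatible $\sigma$-algebra that reveals at least $t$ sources at almost every state. Let $\G_{k+1}=\Sigma$, and put
\[
F_{i,t}=[\A_i\le\G_t],\qquad
\M_t=\{H\in\G_{t+1}:\ H\setminus F_{i,t}\in\A_i\text{ for all }i\}.
\]
The \emph{disputed event} $D_t\in\M_t$ is the union of the events
\[
\{P(H\mid\M_t)\ne\mu(H\mid\M_t)\},\qquad P\in\C,\ H\in\G_{t+1}.
\]
\end{mydef}

Lemma \ref{l:exist} shows that $\G_t$ exists. The $\sigma$-algebra $\M_t$ is the part of $\G_{t+1}$ that is common to all the sources not yet revealed by $\G_t$. We obtain a filtration
\[
\{\emptyset,S\}=\G_0\subseteq\M_0\subseteq\G_1\subseteq\M_1\subseteq\dots\subseteq\G_k\subseteq\M_k=\Sigma,
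\]
in which $\G_k=\A_1\vee\dots\vee\A_k$. It depends only on the sources and the null events. Starting from $V_{k+1}(f)=f$, define for $t=k,\dots,0$
\begin{align}
\overline V_t(f)&=\begin{cases}\inf\big(V_{t+1}(f)\mid\M_t\big)&\text{on }D_t,\\[2pt]
\mu\big(V_{t+1}(f)\mid\M_t\big)&\text{off }D_t,\end{cases}\label{eq:cross}\\
V_t(f)&=\inf_{P\in\C}P\big(\overline V_t(f)\mid\G_t\big).\label{eq:maxmin}
\end{align}
In the second line of (\ref{eq:cross}) any expert could replace $\mu$. Write $V=V_0$.

\begin{myth}\label{th:main}
Let $\C$ be a board and let $\A_1,\dots,\A_k$ be any sources, as in Section \ref{sec:frame}.
\begin{enumerate}
\item[(i)] $V$ is a rule satisfying Caution and No Regret, and every rule $J$ satisfying both axioms has $J\le V$.
\item[(ii)] $V(f)=\inf_{Q\in\Ch}Q(f)$ for every act $f$. The hull $\Ch$ consists of all probabilities $Q\ll\mu$ with $Q(f)\ge V(f)$ for all $f$.
\end{enumerate}
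\end{myth}

The competing rules in (i) need not be concave, homogeneous or translation invariant. That the least cautious one is Maxmin is part of the conclusion.

If $\A_1\subseteq\dots\subseteq\A_k$, then $\M_{t-1}=\G_t=\A_t$. The steps (\ref{eq:cross}) disappear and $V$ is the recursive rule of \cite{ES}. For a single finite partition it is the rule of BFS. In general the steps (\ref{eq:cross}) are present, and they register only whether the experts disagree, with no regard to how much. This has two consequences.

\begin{cor}\label{cor:strict}
Let $\C$ be finite. Some rule satisfying Caution and No Regret is strictly monotone (that is, $f\ge g$ and $f\ne g$ imply $J(f)>J(g)$) if and only if every $D_t$ is null.
\end{cor}

\begin{cor}\label{cor:wald}
Suppose that no source reveals another on a non-null event and that $\A_1\cap\dots\cap\A_k$ is trivial. Suppose also that two experts differ on some event of $\A_1\vee\dots\vee\A_k$. Then every rule satisfying Caution and No Regret values each $\A_1\vee\dots\vee\A_k$-measurable act at its essential infimum.
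\end{cor}

The assumptions on the sources in Corollary \ref{cor:wald} hold for $k\ge2$ real signals whose joint density is everywhere positive.

\begin{excont}
The only compatible partitions are the trivial one and the partition into singletons. So $\M_0$ is trivial, $\G_1=\Sigma$ and $D_0=S$. For every $\eps>0$ the joint hull is the whole simplex. All the experts value a unit bet on red at $1/3$, and for small $\eps$ a single repair barely changes this value. A cautious rule that is free of regret for both tests must value it at $0$.
\end{excont}

\begin{example}
Let $S=\{1,\dots,6\}$, with sources $\{12,3,45,6\}$ and $\{1,23,4,56\}$. Then $\M_0=\{123,456\}$ and $\G_1=\Sigma$. Suppose that the experts' probabilities of $123$ range over $[a,b]$, that they disagree conditionally on $123$, and that each finds $4$, $5$ and $6$ equally likely. Then
\[
V(f)=\min_{p\in[a,b]}\Big\{p\min(f_1,f_2,f_3)+(1-p)\,\frac{f_4+f_5+f_6}{3}\Big\}.
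\]
Maxmin, the worst case and expected utility all appear in the same rule.
\end{example}

We end with the speed of the collapse. For finite $S$, a \emph{round} consists in taking the rectangular hull for each source in turn.

\begin{prop}\label{prop:speed}
Let $S$ be finite, let $\mu$ have full support, and suppose that $\M_0$ is trivial and $\G_1=\Sigma=2^S$. Let $\mathcal K$ be a compact set of at least two full-support probabilities. There are $a,b,\eps_0>0$, depending only on $\mu$, $\mathcal K$ and the sources, with the following property. If $\C\ni\mu$ is a compact convex board whose farthest member is at Euclidean distance $\eps\in(0,\eps_0)$ from $\mu$, then the number of rounds needed to cover $\mathcal K$ lies between $a\log(1/\eps)$ and $b\log(1/\eps)$.
\end{prop}

\section{Conclusion}\label{sec:concl}

For experts with equivalent priors and finitely many sources of information, we have found the smallest enlargement of the board that removes regret, together with the rule it induces. The experts' probabilities survive in the steps that are common to the pending sources. In the steps where the sources cross, they survive only under exact agreement. A DM who finds the worst case too conservative must therefore secure agreement on those steps, relax Caution, accept some regret, or let her ranking depend on the source. We have not treated infinitely many sources, or experts who disagree about which events are null.

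\section{Appendix}

Three facts follow directly from the definition of revealing. First, an $\Hs$-event contained in $[\Hs\le\G]$ belongs to $\G$. Second, revealing is transitive:
\[
[\Hs\le\G]\cap[\G\le\N]\subseteq[\Hs\le\N].
\]
Third, if $\G$ and $\Hs$ are nested then $[\Hs\le\G]\in\G\cap\Hs$, because its complement is a $\G$-event contained in $[\G\le\Hs]$.

\begin{lemma}\label{l:exist}
For $0\le t\le k$ the $\sigma$-algebra $\G_t$ exists. It is generated by the events $A\cap F_{i,t}$ with $A\in\A_i$ and $1\le i\le k$.
\end{lemma}

\begin{proof}
If $\G$ and $\G'$ are compatible, then $I_\G$ and $I_{\G'}$ are almost surely ordered by inclusion. Indeed, if $i\in I_\G(s)\setminus I_{\G'}(s)$, then $s\in[\G'\le\A_i]\cap[\A_i\le\G]$, and transitivity gives $I_{\G'}(s)\subseteq I_\G(s)$.

Let $\G$ range over the compatible $\sigma$-algebras with $|I_\G|\ge t$, of which $\Sigma$ is one, and let $\G_t$ be their intersection. The event $F_i=\bigcap_\G[\A_i\le\G]$ is in $\A_i$, and its $\A_i$-subevents belong to every $\G$. So $\G_t$ reveals $\A_i$ on $F_i$. The complement of $F_i$ is covered by the events $[\G\le\A_i]\subseteq[\G_t\le\A_i]$. Hence $\G_t$ is compatible. Moreover $\{i:s\in F_i\}$ is almost surely the intersection of a countable chain of subsets of $\{1,\dots,k\}$ of size at least $t$. So $|I_{\G_t}|\ge t$.

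The sub-$\sigma$-algebra of $\G_t$ generated by the events $A\cap F_{i,t}$ reveals $\A_i$ on $F_{i,t}$ and is revealed by $\A_i$ off $F_{i,t}$. By minimality it equals $\G_t$.
\end{proof}

Write $I_t=I_{\G_t}$. When $t<k$ is fixed, we abbreviate
\[
\M=\M_t,\quad \Hs=\G_{t+1},\quad O_i=F_{i,t+1}\setminus F_{i,t},\quad
\B_i=\{H\in\Hs:H\setminus F_{i,t}\in\A_i\}.
\]
Then $\G_t\subseteq\M=\bigcap_i\B_i$ and $O_i\in\A_i\cap\B_i$. Since $\Hs$ reveals $\A_i$ on $F_{i,t+1}$ and is revealed by it elsewhere,
\begin{equation}\label{eq:Bi}
\B_i\text{ coincides with }\A_i\text{ on }O_i\text{ and with }\Hs\text{ off }O_i .
\end{equation}

\begin{lemma}\label{l:prime}
Fix $t<k$.
\begin{itemize}
\item[(i)] $\G_t$ reveals $\Hs$ on $\{|I_t|>t\}$.
\item[(ii)] $[\B_i\le\M]\subseteq[\Hs\le\M]$ for every $i$.
\item[(iii)] If $\M\subseteq\N\subseteq\Hs$ and $\N$ is nested with every $\B_i$, there is $W\in\M$ such that $\M$ reveals $\N$ on $W$ and $\N$ reveals $\Hs$ on $W^c$.
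\end{itemize}
\end{lemma}

\begin{proof}
Let $\N$ be any compatible $\sigma$-algebra between $\G_t$ and $\Hs$, and put $W=\{|I_\N|=t\}\in\N$. On $W$ we have $I_\N=I_t$, so $W\setminus F_{i,t}\subseteq[\N\le\A_i]$ for all $i$. Hence every $\N$-subevent of $W$ is in $\M$. Next, $\N'=\{H\in\Hs:H\setminus W\in\N\}$ coincides with $\Hs$ on $W$ and with $\N$ off $W$. By transitivity it is compatible and $|I_{\N'}|\ge t+1$. So $\N'=\Hs$, which says that $\N$ reveals $\Hs$ on $\{|I_\N|>t\}$.

Taking $\N=\G_t$ gives (i). For (ii) take $\N=\M$, which is compatible by its definition. On $[\B_i\le\M]\cap O_i$ we have $i\in I_\M\setminus I_t$, so $|I_\M|>t$. Off $O_i$, use (\ref{eq:Bi}). In (iii), $\N$ reveals $\A_i$ on $F_{i,t}$ and is revealed by $\A_i$ off $F_{i,t+1}$. On $O_i$ one of the two holds by (\ref{eq:Bi}). So $\N$ is compatible and the first paragraph applies.
\end{proof}

For the next two lemmas fix any probability $Q$ equivalent to $\mu$. The spaces $L^1$, and annihilators under the pairing $Q(\xi z)$, refer to $Q$. Put
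\[
E_\A=Q(\,\cdot\mid\A),\qquad T^\A_A\xi=\one_A(\xi-E_\A\xi)\quad(A\in\A).
\]
These operators are idempotent and self-adjoint. A linear subspace is \emph{$\A$-invariant} if every $T^\A_A$ maps it into itself. It is then invariant under $E_\A$, and its annihilator is $\A$-invariant too.

\begin{lemma}\label{l:pair}
Let $\A,\B$ be sub-$\sigma$-algebras. Let $U\subseteq L^1$ and $Z\subseteq L^\infty$ be $\A$-invariant and $\B$-invariant subspaces that annihilate each other. Let $C$ be the complement of $[\A\le\B]\cup[\B\le\A]$. Then $C$ is covered by two events $A_1,A_2\in\A$ such that
\[
E_\A z=E_{\A\cap\B}z\ \text{ on }A_1\quad(z\in Z),\qquad
E_\A\xi=E_{\A\cap\B}\xi\ \text{ on }A_2\quad(\xi\in U).
\]
\end{lemma}

\begin{proof}
The conclusion involves only $E_\A U\subseteq U$ and $E_\A Z\subseteq Z$. We may therefore keep only the $\A\vee\B$-measurable members of both spaces, assume $\Sigma=\A\vee\B$, and enlarge $Z$ to the full annihilator of $U$. Now every subevent of $[\B\le\A]$ is in $\A$. A subevent of $C$ all of whose subevents are in $\A$ is null. Also, $F\in\A$ whenever $E_\A\one_F=1$ on $F$. The same statements hold with $\A$ and $\B$ exchanged.

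\medskip
\textit{Step 1. If $\xi\in U$, $z\in Z$ and $E_\A\xi=E_\A z=0$, then $\xi z=0$ on $C$.}
For $A,A'\in\A$ we have $\one_A\xi\in U$ and $\one_{A'}z\in Z$. So $Q(\one_{A'}z\,T^\B_B(\one_A\xi))=0$ for all $B\in\B$. This says that
\[
E_\B(\alpha\alpha'\xi z)=E_\B(\alpha\xi)\,E_\B(\alpha'z)
\]
for $\alpha=\one_A$ and $\alpha'=\one_{A'}$. The identity persists when $\alpha$ and $\alpha'$ are multiplied by indicators of $\B$-events. By the monotone class theorem it holds for all bounded $\alpha,\alpha'$. For $\delta>0$ and an event $F\subseteq C\cap\{|\xi|>\delta,|z|>\delta\}$, take $\alpha=\one_F/\xi$ and $\alpha'=\one_F/z$. Then $E_\B\one_F=(E_\B\one_F)^2$, so $F\in\B$. As $F$ is arbitrary, $C\cap\{|\xi|>\delta,|z|>\delta\}$ is null.

\medskip
\textit{Step 2. Splitting $C$.}
Let $Y=C\cap\bigcup_{\xi\in U}\{\xi\ne E_\A\xi\}$, and define $Y'$ likewise with $\B$. By Step 1 and its mirror image, every $z\in Z$ satisfies $z=E_\A z$ on $Y$ and $z=E_\B z$ on $Y'$.

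Take an event $F\subseteq C\setminus Y'$ and put $z=\one_F-E_\B\one_F$. Then $z$ annihilates $U$, so $z\in Z$ and $\one_Bz\in Z$ for $B\in\B$. Hence $\alpha z=E_\A(\alpha z)$ on $Y$ for $\alpha=\one_{A\cap B}$, and so for all bounded $\alpha$. Taking $\alpha=\one_{F'}/z$ shows that every subevent $F'$ of $Y\cap\{|z|>\delta\}$ is in $\A$. Thus $z=0$ on $Y$.

For $F\subseteq Y\setminus Y'$ this gives $F\in\B$, so $Y\setminus Y'$ is null. By symmetry $Y=Y'$. For $F=C\setminus Y$ it gives $E_\B\one_{C\setminus Y}=0$ on $Y$. By symmetry $E_\A\one_{C\setminus Y}=0$ on $Y$.

\medskip
\textit{Step 3. Gluing.}
Put $Y_1=Y$ and $Y_2=C\setminus Y$. Let $A_j\in\A$ and $B_j\in\B$ be the smallest events containing $Y_j$. By Step 2, $A_j\cap C=B_j\cap C=Y_j$. The event $A_j$ misses $[\B\le\A]$, and $B_j$ misses $[\A\le\B]$. Consequently
\[
A_j\cap B_j=Y_j,\qquad A_j\setminus Y_j\subseteq[\A\le\B],\qquad B_j\setminus Y_j\subseteq[\B\le\A].
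\]
Suppose that $\phi=E_\A\phi=E_\B\phi$ on $Y_j$. This holds for $\phi\in Z$ if $j=1$, for $\phi\in U$ if $j=2$, and for $\phi=1$. The function
\[
\lambda=\one_{A_j}E_\A\phi+\one_{B_j}E_\B\phi-\one_{Y_j}\phi
\]
equals $\one_{A_j}E_\A\phi+\one_{B_j\setminus Y_j}E_\B\phi$, so it is $\A$-measurable. By symmetry it is $\B$-measurable. The case $\phi=1$ shows that $A_j\cup B_j\in\A\cap\B$. Applying $E_{\A\cap\B}$ to the definition of $\lambda$ now gives $\lambda=\one_{A_j\cup B_j}E_{\A\cap\B}\phi$. Since $\lambda=E_\A\phi$ on $A_j$, the proof is complete.
\end{proof}

\begin{lemma}\label{l:irred}
Fix $t<k$, and let $U\subseteq L^1(\Hs)$ be $\B_i$-invariant for every $i$.
\begin{itemize}
\item[(i)] There is $G\in\M$ such that every $\xi\in U$ equals $E_\M\xi$ off $G$, and the closure of $U$ contains $\one_G(\xi-E_\M\xi)$ for every $\xi\in L^1(\Hs)$.
\item[(ii)] If all the operators $T^{\B_i}_B$ commute with one another on $U$, then $U\subseteq L^1(\M)$.
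\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $U$ is closed. If it is $\A$-invariant and $\B$-invariant, it is $\A\cap\B$-invariant. Indeed, for $M\in\A\cap\B$ the powers of $(1-T^\A_M)(1-T^\B_M)$ converge strongly to $1-T^{\A\cap\B}_M$. This holds in $L^2$ by von Neumann's alternating projection theorem, and extends to $L^1$ because the operators are contractions. So $U$ is invariant for each of
\[
\mathcal E_0=\Hs,\qquad \mathcal E_j=\B_1\cap\dots\cap\B_j\quad(1\le j\le k),
\]
and $\mathcal E_k=\M$. Put $U^\circ=(1-E_\M)U$ and $X_1=U^\circ+L^1(\M)$. Both are closed. Let $X_2$ and $Z^\circ$ be the annihilators in $L^\infty(\Hs)$ of $U^\circ$ and $X_1$, respectively. All four spaces are invariant for every $\B_i$ and $\mathcal E_j$. The operator $E_\M$ vanishes on $U^\circ$ and $Z^\circ$, and both $X_1$ and $X_2$ contain $L^\infty(\M)$.

\medskip
\textit{Step 1. Two $\sigma$-algebras of multipliers.}
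For $l=1,2$ let
\[
\N_l=\{H\in\Hs:\one_HX_l\subseteq X_l\}.
\]
It is a $\sigma$-algebra, since $X_1$ is norm closed and $X_2$ is weak$^*$ closed. Let $\A$ be one of the $\B_i$ or $\mathcal E_j$, and let $A\in\A$. The identity $\one_{A'}\xi=T^\A_{A'}\xi+\one_{A'}E_\A\xi$ shows that
\begin{equation}\label{eq:mult}
\text{if $\one_{A'}\in X_l$ for all $\A$-events $A'\subseteq A$, then $\N_l$ reveals $\A$ on $A$.}
\end{equation}
In particular $\M\subseteq\N_l$.

We claim that $\N_l$ is nested with $\B_i$. Take $H\in\N_l$ and put $p=E_{\B_i}\one_H$. Since $\one_H\in X_l$, we have $\beta(\one_H-p)\in X_l$ for every bounded $\B_i$-measurable $\beta$. For a $\B_i$-event $B\subseteq\{\delta<p<1-\delta\}$ it follows that
\[
\one_B=\one_H\,\frac{\one_B}{1-p}\,(\one_H-p)-\one_{H^c}\,\frac{\one_B}{p}\,(\one_H-p)\in X_l .
\]
By (\ref{eq:mult}), $\N_l$ reveals $\B_i$ on the union over $H$ of the events $\{0<p<1\}$. Off this union $\one_H=p$ for every $H\in\N_l$, so there $\B_i$ reveals $\N_l$. This proves the claim. Let $W_l\in\M$ be the event that Lemma \ref{l:prime}(iii) gives for $\N_l$, and put $W=W_1\cap W_2$.

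\medskip
\textit{Step 2. $\M$ reveals $\Hs$ on $W$.}
We show by downward induction that $\M$ reveals $\mathcal E_j$ on $W$. This is clear for $j=k$. Assume it for $j\ge1$, and apply Lemma \ref{l:pair} to $U^\circ$ and $Z^\circ$ with $\A=\mathcal E_{j-1}$ and $\B=\B_j$. On $W$ we have $E_{\A\cap\B}=E_\M$. So the indicator of an $\A$-subevent of $A_1\cap W$ annihilates $Z^\circ$, and it lies in $X_1$ by the Hahn--Banach theorem. Likewise the indicator of an $\A$-subevent of $A_2\cap W$ lies in $X_2$. By (\ref{eq:mult}) and the choice of $W$, all these subevents are in $\M$.

The remainder $W'=W\setminus(A_1\cup A_2)$ is in $\M$ and is covered by $[\A\le\B]$ and $[\B\le\A]$. The $\A$-subevents of $W'\setminus[\B\le\A]$ belong to $\A\cap\B$, hence to $\M$. Thus $W'\cap[\B\le\A]$ is in $\M$. Its $\B$-subevents also belong to $\A\cap\B$, hence to $\M$, so Lemma \ref{l:prime}(ii) shows that $\M$ reveals $\Hs$ there. Altogether $\M$ reveals $\A$ on $W$, which completes the induction.

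\medskip
\textit{Step 3. Proof of (i).}
Take $G=W_1^c$. Since $\N_1$ reveals $\Hs$ on $G$, the space $X_1$ contains $\one_GL^1(\Hs)$. This gives the second assertion. In the same way $X_2$ contains $\one_{W_2^c}L^\infty(\Hs)$, so the members of $U^\circ$ vanish off $W_2$. They vanish on $W$ by Step 2. Hence they vanish off $G$.

\medskip
\textit{Step 4. Proof of (ii).}
The operators vanish on $L^1(\M)$, so by (i) they commute on $\one_GL^1(\Hs)$. The kernel of $T^{\B_i}_S$ in this space, namely $\one_GL^1(\B_i)$, is therefore invariant under all of them. Applying (i) to it splits $G$ into two $\M$-events. On one, $\B_i$ reveals $\Hs$. On the other, $\M$ reveals $\B_i$, and hence reveals $\Hs$ by Lemma \ref{l:prime}(ii). So every $\B_i$ reveals $\Hs$ on $G$, and then so does $\M=\bigcap_i\B_i$. Together with (i), this gives $U\subseteq L^1(\M)$.
\end{proof}

The next argument is the classical one by which band projections on an ordered vector space are shown to commute.

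\begin{lemma}\label{l:cone}
Let $T,T'$ be idempotent linear maps, and let $K$ be a convex cone invariant under $T$, $1-T$, $T'$ and $1-T'$. Then $TT'-T'T$ maps $K$ into $K\cap(-K)$.
\end{lemma}

\begin{proof}
The map $(1-T)T'T$ preserves $K$, and so does its negative $(1-T)(1-T')T$. The same is true of $TT'(1-T)$ and its negative $T(1-T')(1-T)$. Finally, $TT'-T'T=TT'(1-T)-(1-T)T'T$.
\end{proof}

\begin{lemma}\label{l:normal}
Let $\D$ be the set of members of $\Ch$ that are equivalent to $\mu$, and let $Q\in\D$. Suppose that $\psi$ is integrable under every $Q'\in\D$ and that $Q'(\psi)\ge Q(\psi)$ for all $Q'\in\D$. Put
\[
m_t=Q(\psi\mid\M_t)-Q(\psi\mid\G_t),\qquad c_t=Q(\psi\mid\G_{t+1})-Q(\psi\mid\M_t).
\]
Then, for $0\le t\le k$, these functions are integrable under every expert, and
\[
c_t=0\text{ on }D_t,\qquad \mu(c_t\mid\M_t)=0,\qquad P(m_t\mid\G_t)\ge0\quad(P\in\C).
\]
\end{lemma}

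\begin{proof}
Let $K$ be the convex cone of all functions that satisfy the hypothesis on $\psi$. Then $L=K\cap(-K)$ consists of the functions with the same finite expectation under all members of $\D$.

\medskip
\textit{Step 1. For every source $\A$ and $A\in\A$, the cone $K$ is invariant under $T=T^\A_A$ and $1-T$.}
Let $\xi\in K$ and $Q'\in\D$. Since $Q'\otimes^\A_AQ\in\D$, the function $(1-T)\xi$ is $Q'$-integrable and
\[
Q'((1-T)\xi)=(Q'\otimes^\A_AQ)(\xi)\ge Q(\xi)=Q((1-T)\xi).
\]
Also $(Q\otimes^\A_{A'}Q')(\xi)\ge Q(\xi)$ for every $A'\in\A$, so $Q'(\xi\mid\A)\ge Q(\xi\mid\A)$. Hence $Q'(T\xi)\ge0=Q(T\xi)$. As $L$ does not depend on $Q$, it is invariant under the corresponding operators built from any member of $\D$.

\medskip
We have $c_k=0$. In Steps 2--4, fix $t<k$ and let $D\supseteq D_t$ be the disputed event defined with $\D$ in place of $\C$. By (\ref{eq:Bi}), for $B\in\B_i$,
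\begin{equation}\label{eq:block}
T^{\A_i}_{B\cap O_i}\xi=T^{\B_i}_BE_\Hs\xi+\one_{B\cap O_i}(\xi-E_\Hs\xi).
\end{equation}

\medskip
\textit{Step 2. Every $\Hs$-measurable member of $L$ is $\M$-measurable on $D$.}
Let $U$ be the space of these members. Take $P\in\D$ and put $\bar Q=(P+\mu)/2\in\D$. By Step 1 and (\ref{eq:block}), Lemma \ref{l:irred}(i) applies to $U$ under $\bar Q$ and gives an event $G$. Since $P,\mu\le2\bar Q$, the three probabilities agree on the closure of $U$ in $L^1(\bar Q)$. This closure contains $\one_M(\one_H-\bar Q(H\mid\M))$ for all $H\in\Hs$ and all $\M$-events $M\subseteq G$. Hence $P(H\mid\M)=\bar Q(H\mid\M)=\mu(H\mid\M)$ on $G$. So the event $\{P(H\mid\M)\ne\mu(H\mid\M)\}$ lies off $G$, where the members of $U$ are $\M$-measurable. Countably many such events cover $D$.

\medskip
\textit{Step 3. $c_t=0$ on $D$.}
Let $\Gamma$ be the commutator of $T^{\B_i}_B$ and $T^{\B_j}_{B'}$. By (\ref{eq:block}), the commutator of $T^{\A_i}_{B\cap O_i}$ and $T^{\A_j}_{B'\cap O_j}$ is $\Gamma E_\Hs$. Lemma \ref{l:cone} gives $\Gamma E_\Hs\xi\in L$ for $\xi\in K$. This function is $\Hs$-measurable and is annihilated by $E_\M$, so by Step 2 it vanishes on $D$. Thus the operators $T^{\B_i}_B$ commute on
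\[
\{\one_DE_\Hs\xi:\xi\in K-K\}.
\]
This space is invariant by Step 1 and (\ref{eq:block}). By Lemma \ref{l:irred}(ii), $\one_DE_\Hs\psi$ is $\M$-measurable.

\medskip
\textit{Step 4. $c_t\in L$.}
By Step 3 and Lemma \ref{l:prime}(i), $c_t$ vanishes off $N=\{|I_t|=t\}\setminus D$. This event is in $\M$ and is covered by $O_1,\dots,O_k$. Let $Q'\in\D$ and $\rho=E_\Hs(dQ'/dQ)$. Off $D$, the measures $Q$ and $Q'$ have the same conditional probabilities on $\Hs$ given $\M$. So $\one_N\rho$ is $\M$-measurable, and
\[
Q'(|c_t|)=Q(\one_N\rho|c_t|)\le2\,Q(\one_N\rho|\psi|).
\]
On $N\cap O_i$, (\ref{eq:Bi}) gives $\rho=E_{\A_i}(dQ'/dQ)$. This is the density of $Q'\otimes^{\A_i}_SQ\in\D$ with respect to $Q$, so the bound is finite. The equality of conditional probabilities now gives $Q'(c_t\mid\M)=0$. In particular $c_t\in L$ and $\mu(c_t\mid\M)=0$.

\medskip
\textit{Step 5. The inequality for $m_t$.}
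By Step 4, $\sum_{s=0}^km_s=\psi-Q(\psi)-\sum_sc_s$ belongs to $K$. If $\xi$ is $\M_s$-measurable and $E_{\G_s}\xi=0$, then $E_{\A_i}\xi$ equals $0$ on $F_{i,s}$ and $\xi$ elsewhere. Therefore
\[
T^{\A_i}_A\xi=\one_{A\cap F_{i,s}}\,\xi ,
\]
and this is again a function of the same kind. Moreover $m_s$ vanishes off $\{|I_s|=s\}$. This follows from Lemma \ref{l:prime}(i) for $s<k$ and is trivial for $s=k$.

Take $I\subseteq\{1,\dots,k\}$ with $|I|=t$, and events $A_i\in\A_i$ for $i\in I$. Then
\[
\prod_{i\in I}T^{\A_i}_{A_i}\prod_{i\notin I}(1-T^{\A_i}_S)\ \sum_sm_s=\one_Fm_t,
\qquad F=\{I_t=I\}\cap\bigcap_{i\in I}A_i .
\]
So $\one_Fm_t\in K$. It follows that $m_t$ is $P$-integrable and $P(\one_Fm_t)\ge Q(\one_Fm_t)=0$ for $P\in\C$. For fixed $I$ these events $F$ form a semi-algebra on $\{I_t=I\}$, and by Lemma \ref{l:exist} they generate $\G_t$ there. Hence $P(m_t\mid\G_t)\ge0$.
\end{proof}

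\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
\textit{Step 1. $V$ satisfies the axioms.}
The operations (\ref{eq:cross}) and (\ref{eq:maxmin}) are monotone, preserve constants, and lie below the conditional expectation of each expert. So $V$ is a rule satisfying Caution. Also $V_t$ fixes $\G_t$-measurable acts, and $V_t(fGg)=V_t(f)\,G\,V_t(g)$ for $G\in\G_t$.

Fix a source $\A=\A_i$. As $t$ runs from $0$ to $k-1$, the events $O_i=F_{i,t+1}\setminus F_{i,t}$ partition $S$. On the one with index $t$, put
\[
f^\A=\one_{D_t}\inf\big(V_{t+1}(f)\mid\A\big)+\one_{D_t^c}\,\mu\big(V_{t+1}(f)\mid\A\big).
\]
This defines an $\A$-measurable act. Substituting on one piece at a time, it suffices to check No Regret for $A\subseteq O_i$. Then $A\in\G_{t+1}$ and $\one_Af^\A$ is $\G_{t+1}$-measurable. So $V_{t+1}$ maps $fAg$ and $f^\A Ag$ to
\[
V_{t+1}(f)\,A\,V_{t+1}(g)\qquad\text{and}\qquad f^\A A\,V_{t+1}(g).
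\]
Since $M\cap A\in\A$ for all $M\in\M_t$, these two acts have the same $\M_t$-measurable minorants on $D_t$ and the same $\mu$-conditional expectation given $\M_t$ off $D_t$. Hence $\overline V_t$, and therefore $V$, takes the same value at $fAg$ and $f^\A Ag$.

\medskip
\textit{Step 2. If $J$ satisfies the axioms, then $J(f)\le\inf_{Q\in\Ch}Q(f)$.}
The probabilities $Q\ll\mu$ with $Q(f)\ge J(f)$ for all $f$ form a closed convex set containing $\C$. We show that it is jointly rectangular. Let $Q,Q'$ be members equivalent to $\mu$, and let $\A$ be a source. For a real number $c$, put $A'=\{f^\A\ge c>Q'(f\mid\A)\}$. Then
\[
c\le J(f^\A A'c)=J(fA'c)\le Q'(fA'c),
\]
which forces $A'$ to be null. So $f^\A\le Q'(f\mid\A)$. For every $A\in\A$ we obtain
\[
J(f)=J(f^\A Af)\le Q(f^\A Af)\le(Q\otimes^\A_AQ')(f).
\]

\medskip
\textit{Step 3. $\inf_{Q\in\Ch}Q(f)\le V(f)$.}
A least favorable prior for $f$ may not exist, and it may fail to be equivalent to $\mu$. We therefore perturb $f$. Identify $\Ch$ with a closed convex set of densities in $L^1(\mu)$, and fix $\eta>0$. The function
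\[
\Phi(q)=\mu\big(fq-2\eta\sqrt q\,\big)
\]
is continuous and bounded below on this complete metric space. By Ekeland's principle \cite{Ekeland} there is $q\in\Ch$ with $\Phi(q')\ge\Phi(q)-\eta\|q'-q\|_1$ for all $q'\in\Ch$.

Apply this inequality to $q+\tau(q'-q)$ and let $\tau\downarrow0$. The difference quotients of the square root increase from the integrable function $\sqrt{q'}-\sqrt q$, so monotone convergence applies. For $q'=1$ they tend to $+\infty$ on $\{q=0\}$, which must therefore be null. For general $q'\in\Ch$ we get $\mu(q'/\sqrt q)<\infty$ and
\[
\max_{\|e\|_\infty\le\eta}\ \mu\big((f-\eta/\sqrt q+e)(q'-q)\big)\ge0 .
\]
The expression is affine in $q'$, and it is affine and continuous in $e$ on a weak$^*$ compact convex set. Under these conditions the minimax theorem of Kneser \cite{Kneser} allows $\inf_{q'}$ and $\max_e$ to be exchanged. So a single $e$ works for all $q'$.

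Let $Q$ have density $q$, and put $\psi=f-\eta/\sqrt q+e$. Then Lemma \ref{l:normal} applies, and
\[
\psi\le f+\eta,\qquad Q(\psi)\ge Q(f)-2\eta .
\]
We show by downward induction that $Q(\psi\mid\G_t)\le V_t(f)+\eta$. This holds for $t=k+1$. If it holds for $t+1$, then $Q(\psi\mid\M_t)+c_t\le V_{t+1}(f)+\eta$. Since $c_t=0$ on $D_t$ and $\mu(c_t\mid\M_t)=0$, it follows that
\[
Q(\psi\mid\G_t)+m_t=Q(\psi\mid\M_t)\le\overline V_t(f)+\eta .
\]
Apply $P(\,\cdot\mid\G_t)$, use $P(m_t\mid\G_t)\ge0$, and take the infimum over $P\in\C$. This completes the induction. At $t=0$ we find $Q(f)\le V(f)+3\eta$, and $\eta$ was arbitrary.

\medskip
Steps 2 and 3 give $J(f)\le\inf_{Q\in\Ch}Q(f)\le V(f)$. By Step 1 we may take $J=V$. This proves (i) and the formula in (ii). The description of $\Ch$ follows by separation in $L^1(\mu)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{cor:strict} and \ref{cor:wald}}]
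If $\C$ is finite and all $D_t$ are null, every step of the recursion is a minimum of finitely many conditional expectations under equivalent probabilities. So $V$ is strictly monotone. If some $D_t$ is not null, there are $H\in\G_{t+1}$ and a non-null $\M_t$-event $M\subseteq D_t$ on which $0<\mu(H\mid\M_t)<1$. Then $H\cap M$ is not null, but $J(\one_{H\cap M})\le V(\one_{H\cap M})=0$ for every rule $J$ satisfying the axioms. This proves Corollary \ref{cor:strict}.

In Corollary \ref{cor:wald}, $F_{i,1}\setminus F_{j,1}\subseteq[\A_i\le\A_j]$ is null for $i\ne j$. So $\G_1$ reveals all the sources everywhere, and $\G_1=\A_1\vee\dots\vee\A_k$. Moreover $\M_0$ is trivial and $D_0=S$. Hence $V(f)$ is the essential infimum of every $\G_1$-measurable $f$. Monotonicity bounds $J(f)$ below by the same number.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:speed}}]
Represent the probability $(1+h)\mu$ by $h$, a point of the space $H_0=\{h:\mu(h)=0\}$. All norms on $H_0$ are equivalent, and we use that of $L^2(\mu)$. The map that builds a member of $r_\Pa(\C)$ from $P_0,\dots,P_n$ is smooth and sends $(\mu,\dots,\mu)$ to $\mu$. So a round multiplies a small radius by at most a constant. Since $\mathcal K$ contains a point other than $\mu$, this gives the lower bound.

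For the upper bound, build the operators $T$ from $\mu$. Here $\B_i=\A_i$ at $t=0$. A convex cone $K\subseteq H_0$ that contains $0$ and is invariant under all $T^{\A_i}_A$ and $1-T^{\A_i}_A$ is either $\{0\}$ or $H_0$. Indeed, $K\cap(-K)$ is $\{0\}$ or $H_0$ by Lemma \ref{l:irred}(i). In the first case $K=\{0\}$ by Lemmas \ref{l:cone} and \ref{l:irred}(ii).

The derivative of a splice at $(0,0)$ is $(y,y')\mapsto(1-T^\A_A)y+T^\A_Ay'$. Fix a unit vector $h$, and let $Y$ be the convex hull of all vectors obtained from $0$ and $h$ by finitely many such linear splices. Its closure $\overline Y$ is closed under linear splices. For $y\in\overline Y$, the cone
\[
\{\psi\in H_0:\mu(\psi(y'-y))\ge0\text{ for all }y'\in\overline Y\}
\]
is therefore invariant. It is not $H_0$, since $Y$ has more than one point, so it is $\{0\}$. Thus $\overline Y$ has no supporting hyperplane, and $Y=H_0$.

Hence finitely many finite compositions of linear splices produce, from $0$ and $h$, vectors whose convex hull contains the ball of radius $3$. Apply the corresponding true splices to $0$ and $\tau h'$, with $h'$ near $h$ and $\tau>0$ small. Each result is within $\tau$ of $\tau$ times its linear counterpart, so their convex hull contains the ball of radius $2\tau$. A splice of two members of a board belongs to the board after one more round. By compactness of the unit sphere, there are $n$ and $\tau_0>0$ such that $n$ rounds turn any convex board containing $0$ and a point of norm $\tau\le\tau_0$ into one containing the ball of radius $2\tau$. We may take $\tau_0$ so small that the ball of radius $\tau_0$ consists of full-support probabilities. This ball is covered after $O(\log(1/\eps))$ rounds.

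The iterates of that ball increase, and the closure of their union is convex and jointly rectangular. By Theorem \ref{th:main} it is the whole simplex. So every full-support probability is interior to some iterate. By compactness, a fixed number of further rounds covers $\mathcal K$.
\end{proof}

\end{document}
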